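# The Exact Advantage of the Second-Order NTK over Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li and Liang train three-layer ReLU networks with random sign noise and a $(2,4)$-norm regularizer, and analyze them through a second-order variant of the neural tangent kernel (NTK). Does this learner need fewer samples than kernel methods? If so, how many fewer?

We prove that on separated inputs the largest possible saving is a square root. Whatever a minimizer of the training objective learns from $N$ samples, one fixed kernel learns from $\widetilde O(N^2)$ samples. This holds at every sufficiently large width and every regularization strength. Conversely, there are families of $K$ smooth neurons that the network learns from $K^{1/2+o(1)}$ samples, while every kernel method needs $K/2$. For the $(2,q)$-norm with any $q>2$, the exponent $1/2$ becomes $1-2/q$.

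As a consequence, this learner needs $2^{\Omega(1/\varepsilon)}$ samples to learn a single ReLU.

# 1 Introduction

The NTK approximation replaces a network by a linear model. Allen-Zhu, Li and Liang [3] found a way to make a three-layer network behave as a *bilinear* model. They multiply the updates of the two hidden layers by the same random signs. This suppresses both linear terms and preserves their interaction. They penalize the second layer in Frobenius norm and the first in $(2,4)$-norm.

Their evidence that this improves on kernels is experimental, and analytic targets like theirs were later shown to be learnable in the kernel regime [1]. So we ask:

*how far beyond kernels does the quadratic approximation go?*

## 1.1 How Many Samples Can It Save?

**Our Result.** Suppose distinct training inputs are at distance at least $\Delta$. On the normalized Boolean cube this always holds with $\Delta=\Omega(1/\sqrt d)$. For constant accuracy, a kernel with $\widetilde O(N^2/\Delta^2)$ samples matches the network trained on $N$ samples, and the exponent $2$ is optimal.

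**Our Contributions.**

- The lower bound (Theorem 1) constrains the learned predictor itself, so no sharper generalization analysis can avoid it. It covers all near-minimizers of the objective, including its second-order critical points at large width.
- The authors of [3, Section 5] ask for a sub-exponential sample bound for ReLU targets. For minimizers of their objective, no such bound exists (Corollary 3.2).
- The network learns averages of $\Lambda$-Lipschitz neurons under every distribution from $O(\Lambda/\varepsilon)^{d/2+2}$ samples (Theorem 2). Under square loss, it needs $\widetilde O(\Lambda^{d/2+2})$ samples for periodic neurons on which every kernel needs $\Omega(\Lambda^{d-2})$ (Theorem 3).

**Other Related Works.** The closest work is by Bai and Lee [5]. They show that a sign-randomized two-layer quadratic model can save a factor $d$ over the NTK on polynomial targets, under distributional assumptions; see also [15]. Our example has a polynomial saving in fixed dimension. We know of no earlier general limit on the saving.

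Other architectures and training procedures can beat kernels by more, even distribution-free [2, 6]. Lower bounds for learning halfspaces and ReLUs with fixed features appear in [9, 20], but they do not cover a bilinear learner.

## 1.2 Why a Square Root?

The two regularizers together penalize the $\ell_{4/3}$ norm of the contributions of the first-layer neurons. A ball of radius $B$ in this norm is learnable from $B^2$ samples. It is close to a kernel ball of radius $B^2$, which needs $B^4$ samples. Finally, radius about $\sqrt N$ suffices to memorize the sample, so a minimizer never uses more.

Several ingredients are known:

- Layerwise norms induce $\ell_r$ path norms [14].
- Random features with $\ell_r$ coefficients are studied in [4, 7, 8], including their approximation by fixed features.
- Dimension-dependent thresholds for $\ell_r$ interpolation appear in Gaussian linear models [10].

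What we add is the reduction for this network and matching bounds for the predictors it learns.

## 1.3 Roadmap

Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 discusses their scope. Section 6 states the main lemmas. All proofs are in the appendix.

# 2 Notations

As in [3], inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$, and $\sigma$ is the ReLU. Fix a constant $q>2$ and define conjugate exponents
$$\frac1r=\frac12+\frac1q,\qquad \frac1s=\frac12-\frac1q .$$
The choice in [3] is $q=4$, which gives $r=4/3$ and $s=4$.

Constants $C,c$ and the degrees of polynomials may depend on $q$. We write $\mathbb E_j$ for the average over $j\in[m]$. "W.h.p." means with probability $1-m^{-\omega(1)}$ over the initialization, and $\widetilde O$ hides polylogarithmic factors. Inputs are *$\Delta$-separated* if any two are equal or at distance at least $\Delta$.

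**Losses.** Each $L(\cdot,y)$ is convex and non-negative, has $L(0,y)\le2$, and is 1-Lipschitz or 1-smooth. We call $L$ a *regression loss* if each $L(\cdot,y)$ has a minimizer in $[-2,2]$. Examples are $|z-y|$ and $\frac12(z-y)^2$ for $|y|\le2$, and the hinge loss. The population risk is $L_{\mathcal D}$, and the empirical risk on $N\ge2$ samples is $\widehat L$.

# 3 Lower Bound for Three-Layer Networks

**Learner network.** The network is
$$f(x;W,V)=a^\top\sigma\big(V\sigma(Wx+b_1)+b_2\big),$$
with $m$ neurons per hidden layer. All initial entries are independent. Those of $W^{(0)},V^{(0)},b_1,b_2$ are $\mathcal N(0,1/m)$, and those of $a$ are $\mathcal N(0,1)$.

The trainable parameters are $\theta=(v_j,w_j)_{j\in[m]}$, with $v_j\in\mathbb R^m$ and $w_j\in\mathbb R^d$. Put $\kappa=1/(50s)$. Let $W'$ have rows $m^{-1+2\kappa}w_j$, and let $V'$ have columns $m^{-1/2-\kappa}v_j$. For a diagonal matrix $\Sigma$ of independent random signs, the output is
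$$F^\Sigma_\theta(x)=m^{-\kappa}f\big(x;W^{(0)}+\Sigma W',\,V^{(0)}+V'\Sigma\big).$$
The factor $m^{-\kappa}$ plays the role of the weight-decay factor in [3].

Let $D_j(x)\in\{0,1\}$ indicate whether first-layer neuron $j$ is active at initialization. Let $\psi(x)$ be $a/\sqrt m$ with the entries of initially inactive second-layer neurons set to zero. We work on the w.h.p. event $\|a\|\le2\sqrt m$, so $\|\psi(x)\|\le2$. The *pseudo network*, or quadratic approximation, is
$$g_\theta(x)=\mathbb E_j\big[D_j(x)\,\langle v_j,\psi(x)\rangle\,\langle w_j,x\rangle\big].$$

**Learning Process.** Let $R(\theta)=\mathbb E_j\big[\frac12\|v_j\|^2+\frac1q\|w_j\|^q\big]$. For $\mu\in(0,1]$, define
$$\mathcal L(\theta)=\mathbb E_\Sigma\widehat L(F_\theta^\Sigma)+\mu R(\theta),\qquad \mathcal Q(\theta)=\widehat L(g_\theta)+\mu R(\theta).$$
For $q=4$, $\mathcal L$ is objective (4.2) of [3] without Gaussian smoothing. A single weight $\mu$ loses no generality in $\mathcal Q$, since $(v_j,w_j)\mapsto(cv_j,w_j/c)$ preserves $g_\theta$.

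We call $\theta$ **trained** if $\mathcal Q(\theta)\le\min\mathcal Q+\mu$. Our theorems concern $g_\theta$ for trained $\theta$. For $m\ge\mathrm{poly}(N,1/\mu)$, Section 6 shows the following:

- Every minimizer of the real objective $\mathcal L$ is trained.
- For trained $\theta$, the real output is within $\widetilde O(m^{-\kappa})$ of $g_\theta$ in root mean square.
- For twice differentiable 1-smooth losses, every second-order critical point of $\mathcal Q$ is trained, and a trained point can be found in polynomial time.

**The competing kernel.** Let $\mathcal H$ be the reproducing kernel Hilbert space of
$$\mathbb E_j[D_j(x)D_j(x')]\cdot\langle\psi(x),\psi(x')\rangle\cdot\langle x,x'\rangle .$$
Its feature map is $\Phi(x)=(D_j(x)\psi(x)x^\top)_j$, with squared norm $\mathbb E_j\|\cdot\|_F^2$. It depends only on the initialization, and $\|\Phi(x)\|\le2$.

## 3.1 Main Theorem

**Theorem 1** (lower bound). *Let $L$ be a regression loss and fix $N$ training inputs that are $\Delta$-separated. Put $\bar N=N\sqrt{\log N}/\Delta$ and let $m\ge\mathrm{poly}(N,1/\Delta)$. W.h.p., the following hold simultaneously for all labels, all $\mu$, all $\varepsilon\in(0,1)$ and all trained $\theta$.*

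*(a) Some $h\in\mathcal H$ has $\sup_{\mathcal X}|g_\theta-h|\le\varepsilon$ and $\|h\|_{\mathcal H}^2\le\varepsilon^2(C\bar N/\varepsilon^2)^{s/2}$.*

*(b) Let $L$ be 1-Lipschitz. For every $\mathcal D$, empirical risk minimization over a ball of $\mathcal H$, on $(C\bar N/\varepsilon^2)^{s/2}$ fresh samples, has expected risk at most $L_{\mathcal D}(g_\theta)+\varepsilon$.*

*(c) Let $f_1,\dots,f_K$ be orthonormal under an input distribution $P$. All but $(C\bar N)^{s/2}$ of them are at $L_2(P)$-distance more than $1/2$ from every trained $g_\theta$.*

**Corollary 3.2** (ReLU targets). *For every small $\varepsilon>0$ there are a dimension $d=O(1/\varepsilon)$, a unit vector $u$ and an input distribution $P$ with the following property. Draw $N\le2^{c/\varepsilon}$ inputs from $P$, use any regression loss, and let $m\ge\mathrm{poly}(N,1/\varepsilon)$. With probability at least $0.98$, for all labels and all $\mu$, every trained $\theta$ has*
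$$\mathbb E_{x\sim P}\big|g_\theta(x)-\sigma(\langle u,x\rangle)\big|\ge\varepsilon .$$

## 3.2 Our Interpretations

**More width does not help.** The bounds depend on neither $m$ nor $\mu$. Weaker regularization enlarges the class that the network could fit, but the minimizer prefers a cheaper function that memorizes the sample.

**The exponential bound for ReLUs is tight.** Corollary 3.2 matches the complexity $2^{O(1/\varepsilon)}$ discussed in [3, Section 5], up to the constant in the exponent. It already holds for noiseless labels.

# 4 A Matching Example

**Concept class.** For $\Lambda\ge1$, let $\mathcal R_\Lambda$ consist of convex combinations of neurons $\phi(\langle u,x\rangle)$. Here $\|u\|=1$, and $\phi:[-1,1]\to[-\Lambda,\Lambda]$ is any $\Lambda$-Lipschitz function.

## 4.1 Main Theorems

**Theorem 2** (distribution-free learning). *Let $L$ be 1-Lipschitz, let $\mathcal D$ be any distribution, and let $F^*\in\mathcal R_\Lambda$ and $\varepsilon\in(0,1)$. Put*
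$$B_0=\Lambda(C\Lambda/\varepsilon)^{d/s},\qquad \mu=\varepsilon B_0^{-r}.$$
*Suppose $m\ge\mathrm{poly}(B_0)$ and $N\ge16sB_0^2/\varepsilon^2$. W.h.p., every procedure that returns a trained $\theta$ has $\mathbb E\,L_{\mathcal D}(g_\theta)\le L_{\mathcal D}(F^*)+6\varepsilon$, where the expectation is over the sample.*

A *kernel method* chooses any kernel $\mathcal K$ without seeing the labels. It then outputs any linear combination of the functions $\mathcal K(x_n,\cdot)$.

**Theorem 3** (the exponent is exact). *Fix $\delta>0$ and $\varepsilon\in(0,1/2)$. In some dimension $d=O(1+1/\delta)$, for arbitrarily large $K$, there are a distribution $P$ and orthonormal sinusoidal neurons $f_1,\dots,f_K$ with the following properties. Use square loss and noiseless labels, and let $m\ge\mathrm{poly}(K)$.*

*(a) Let $N\ge K^{2/s+\delta}$. For a suitable $\mu$ and every target $f_k$, with probability at least $0.98$ all trained $\theta$ have $\|g_\theta-f_k\|_{L_2(P)}\le\varepsilon$.*

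*(b) Let $N\le K^{2/s-\delta}$. W.h.p., all but $o(K)$ targets are at distance more than $1/2$ from every trained $g_\theta$, for every $\mu$.*

*(c) Every kernel method with at most $K/2$ samples has squared error at least $1/2$ on average over the targets.*

## 4.2 Our Interpretations

The NTK is a kernel, so Theorem 3 confirms that the interaction between layers adds power that no linearization has.

The authors of [3] regard $q=4$ as one convenient choice among all $q>2$. Since $2/s=1-2/q$, different choices have polynomially different sample complexities on the same problem.

# 5 Conclusion and Discussion

On separated inputs, the largest saving of the three-layer learner over kernels is from $K$ samples to $K^{1-2/q\pm o(1)}$.

Our theorems concern near-minimizers of the objective. We do not analyze the particular SGD schedule of [3], and early stopping may behave differently. Lemma 6.6 does limit every guarantee that holds uniformly over a regularizer ball, as the one in [3] does, and it needs no separation. Whether Theorem 1 holds without separation remains open.

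# Proof Sketch

# 6 Main Lemmas

Put $\beta_j=\|v_j\|\|w_j\|$ and define the *budget* $B(\theta)=(rR(\theta))^{1/r}$. Young's inequality gives
$$\mathbb E_j\beta_j^r\le B(\theta)^r,\tag{6.1}$$
with equality when $\|v_j\|^2=\|w_j\|^q$ for all $j$. Rescaling each pair achieves equality without changing $g_\theta$. Also, $|g_\theta|\le2B(\theta)$.

## 6.1 Existence

The first lemma caps the budget of a minimizer. The second shows that one neuron can be represented using the few gates that point in almost its direction.

**Lemma 6.1** (memorization). *In the setting of Theorem 1, w.h.p. every assignment of values in $[-2,2]$ to the distinct training inputs is interpolated by some $g_\theta$ with $B(\theta)^2=O(\bar N)$.*

**Lemma 6.2** (approximation). *Let $F^*,\varepsilon,B_0,m$ be as in Theorem 2, and let $P$ be an input distribution. W.h.p. some $\theta^*$ has $B(\theta^*)\le B_0$ and $\|g_{\theta^*}-F^*\|_{L_2(P)}\le3\varepsilon$.*

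## 6.2 Coupling

The next lemma is a version of [3, Lemma 6.11] for every $q>2$.

**Lemma 6.3** (coupling). *Fix an input distribution $P$. W.h.p., every $\theta$ with $R(\theta)\le m^\kappa$ satisfies*
$$\mathbb E_{x\sim P,\Sigma}\big(F_\theta^\Sigma(x)-g_\theta(x)\big)^2\le\widetilde O(m^{-2\kappa}).$$
*If $m\ge\mathrm{poly}(N,1/\mu)$, this covers every trained $\theta$, and w.h.p. every $\theta$ with $\mathcal L(\theta)\le\min\mathcal L+\mu/2$ is trained.*

## 6.3 Optimization

As in other factorized problems [11], global optimality can be certified one neuron at a time.

**Lemma 6.4** (optimization). *Let $L$ be twice differentiable and 1-smooth, and let $m\ge\mathrm{poly}(1/\mu)$. Every $\theta$ with $\nabla\mathcal Q=0$ and $\nabla^2\mathcal Q\succeq0$ is trained. A trained $\theta$ can be found with $O(m^2/\mu)$ singular vector computations on $m\times d$ matrices.*

## 6.4 Generalization

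**Lemma 6.5** (generalization). *On any $N$ inputs, $\{g_\theta:B(\theta)\le B\}$ has Rademacher complexity at most $2B\sqrt{s/N}$. If $L$ is 1-Lipschitz, then for trained $\theta$ and every fixed $\theta^*$,*
$$\mathbb E\,L_{\mathcal D}(g_\theta)\le L_{\mathcal D}(g_{\theta^*})+\mu R(\theta^*)+\mu+\mu^{1-s}(16s/N)^{s/2}.$$

## 6.5 From Pseudo Networks to Kernels

**Lemma 6.6** (truncation). *If $\mathbb E_j\beta_j^r\le B^r$, then for every $\varepsilon>0$ some $h\in\mathcal H$ has*
$$\sup_{\mathcal X}|g_\theta-h|\le\varepsilon,\qquad\|h\|_{\mathcal H}^2\le(\varepsilon/2)^2(2B/\varepsilon)^s .$$

Thus budget $B$ costs the network $O(B/\varepsilon)^2$ samples and the kernel $O(B/\varepsilon)^s$ samples. Lemma 6.1 turns this comparison into a lower bound, and Lemma 6.2 shows that it is tight.

# Appendix: Complete Proofs

# A Technical Preliminaries

Besides standard concentration inequalities, we use four known facts. The $\xi_n$ are independent random signs.

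**Fact A.1** (Khintchine). For vectors $z_n$ in a Hilbert space and $p\ge2$,
$$\mathbb E\Big\|\sum_n\xi_nz_n\Big\|^p\le\Big(p\sum_n\|z_n\|^2\Big)^{p/2}.$$

**Fact A.2** (contraction [13]). For 1-Lipschitz functions $\ell_n$ and any penalty $c(\theta)$,
$$\mathbb E\sup_\theta\Big[\sum_n\xi_n\ell_n(g_\theta(x_n))-c(\theta)\Big]\le\mathbb E\sup_\theta\Big[\sum_n\xi_ng_\theta(x_n)-c(\theta)\Big].$$

**Fact A.3** ([19, Theorem 1]). Let the loss be non-negative, 1-smooth and at most $b$ on a class with worst-case Rademacher complexity $\mathfrak R_N$. With probability at least $0.999$, every $g$ in the class has
$$L_{\mathcal D}(g)\le2\widehat L(g)+O(\mathfrak R_N^2\log^3N+b/N).$$

**Fact A.4** ([17]). A polynomial that approximates the $\{0,1\}$-valued majority of $n$ bits within $1/3$ everywhere has degree $\Omega(n)$.

# B Proofs of the Main Lemmas

## B.1 Existential Results

Given $\gamma\in\mathbb R^m$, choose $\theta$ with $v_jw_j^\top=4\gamma_j(a/\sqrt m)e_d^\top$ and with equality in (6.1). Since $x_d=1/2$,
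$$g_\theta(x)=\nu(x)\,\mathbb E_j[\gamma_jD_j(x)],\qquad B(\theta)\le8(\mathbb E_j|\gamma_j|^r)^{1/r},\tag{B.1}$$
where $\nu(x)=2\|\psi(x)\|^2\le8$. Given the first layer, the second-layer gates at a fixed $x$ are independent fair coins, independent of $a$. Hence w.h.p. $\nu(x)=1\pm\widetilde O(m^{-1/2})$.

*Proof of Lemma 6.1.* We use the Hadamard-power argument familiar from [16]. On the distinct inputs, let $G_{nn'}=\mathbb E_j[D_j(x_n)D_j(x_{n'})]$. Its expectation is
$$\frac14+\frac1{2\pi}\arcsin\rho_{nn'},\qquad\rho_{nn'}=\frac{1+\langle x_n,x_{n'}\rangle}2 .$$
The matrix $\rho$ is positive semidefinite, and so are its entrywise powers. Its off-diagonal entries lie in $[0,1-\Delta^2/4]$. By diagonal dominance, each entrywise power $\ell\ge4\Delta^{-2}\log(2N)$ has least eigenvalue at least $1/2$.

The Taylor coefficients of $\arcsin$ are non-negative, and are $\Omega(\ell^{-3/2})$ for odd $\ell$. Summing the tail gives $\lambda_{\min}(\mathbb EG)=\Omega(\Delta/\sqrt{\log N})$. By Hoeffding's inequality, w.h.p. the same holds for $G$, and $\nu(x_n)\ge1/2$ for all $n$.

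Divide the desired values by $\nu(x_n)$ to obtain a vector $c$ with $\|c\|^2\le16N$. The least-norm solution of $\mathbb E_j[\gamma_jD_j(x_n)]=c_n$ has $\mathbb E_j\gamma_j^2=c^\top G^{-1}c=O(\bar N)$. Now apply (B.1) and $r<2$. ∎

*Proof of Lemma 6.2.* First let $F^*=\phi(\langle u,x\rangle)$. Extend $\phi$ linearly to zero at $\pm2$, and by zero beyond. It remains $\Lambda$-Lipschitz.

For a neuron with initial weights $(w,b)$, put $u'=w/\|w\|$ and $t=-b/\|w\|$. Its gate is $D(x)=\mathbb I[t\le\langle u',x\rangle]$. The direction $u'$ is uniform and independent of $t$. The density $p(t)$ is proportional to $(1+t^2)^{-(d+1)/2}$, so it is at least $5^{-(d+1)/2}/\pi$ on $[-2,2]$.

Let $\eta=\varepsilon/\Lambda$. The cap $\|u'-u\|\le\eta$ has probability $p_\eta\ge(\eta/3)^d$, by the covering number bound for the sphere. Define
$$\gamma=\frac{\mathbb I[\|u'-u\|\le\eta]}{p_\eta}\cdot\frac{\phi'(t)}{p(t)} .$$
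Then $\mathbb E[\gamma D(x)]$ is the average of $\phi(\langle u',x\rangle)$ over the cap. Therefore
$$|\mathbb E[\gamma D(x)]-F^*(x)|\le\varepsilon,\qquad\mathbb E|\gamma|\le4\Lambda,\qquad|\gamma|\le\Lambda(C/\eta)^d .$$
All three properties are preserved by convex combinations, so such a $\gamma$ exists for every $F^*\in\mathcal R_\Lambda$.

Let $\gamma_j$ be its value at neuron $j$, and take $\theta^*$ from (B.1). W.h.p. $\mathbb E_j|\gamma_j|\le5\Lambda$, so
$$B(\theta^*)\le8(5\Lambda)^{1/r}\big(\Lambda(C/\eta)^d\big)^{1/s}\le B_0$$
when the constant in $B_0$ is large enough. For fixed $x$, Hoeffding's inequality gives $|g_{\theta^*}(x)-F^*(x)|\le2\varepsilon$ w.h.p. By Fubini and Markov, w.h.p. this fails only on a set of $P$-measure $m^{-\omega(1)}$. On that set the error is $O(\Lambda)$. ∎

## B.2 Coupling

*Proof of Lemma 6.3.* Fix $x$. Let $p=W^{(0)}x+b_1$, $z=\sigma(p)$ and $p'=V^{(0)}z+b_2$. Let $c=\sqrt m\,\psi(x)$ and $D=\mathrm{diag}(D_j(x))$. W.h.p.:

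- $\|V^{(0)}\|_2\le3$ and $\|z\|_\infty=\widetilde O(m^{-1/2})$;
- $\|a\|_\infty$, $\|V^{(0)\top}c\|_\infty$ and $|a^\top\sigma(p')|$ are $\widetilde O(1)$, because $a$ is Gaussian and independent of the other weights;
- each of $p,p'$ has $O(m^{2/3})$ entries of magnitude at most $m^{-5/6}$.

For the last item, the entries of $p$, and those of $p'$ given $z$, are independent Gaussians of variance at least $1/m$.

**Sign changes.** Perturb $p$ or $p'$ by any vector $\delta$, and let $e$ be the error made by keeping the initial gates. Then $|e_j|\le|\delta_j|$. Moreover, $e_j=0$ unless $|\delta_j|$ is at least the magnitude of the initial entry. By the last item and Cauchy–Schwarz,
$$\|e\|_0\le O(m^{2/3})(1+m\|\delta\|^2),\qquad\|e\|_1\le O(m^{-1/6})(1+m\|\delta\|^2).\tag{B.2}$$

**First layer.** Let $t=W'x$. The bound $R(\theta)\le m^\kappa$ gives, for large $m$,
$$\|V'\|_F\le1,\qquad\|t\|_q\le m^{-1+1/q+3\kappa},\qquad\|t\|\le m^{-1/2+3\kappa}.$$
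The first-layer output is $z+D\Sigma t+e$. Since $6\kappa<1/12$, (B.2) gives $\|e\|_0\le m^{3/4}$ and $\|e\|_1\le1$. Hölder's inequality gives
$$\|e\|\le\|e\|_0^{1/s}\|t\|_q\le m^{-1/2+3\kappa-1/(4s)}\le m^{-1/2}.$$

**Second layer.** The input to the second layer changes by
$$\delta=V'Dt+V^{(0)}D\Sigma t+V^{(0)}e+V'\Sigma z+V'\Sigma e .$$
We have $c^\top V'Dt=m^\kappa g_\theta(x)$. In $L_2(\Sigma)$, the inner products of $c$ with the other four terms are at most, in order,
$$\|V^{(0)\top}c\|_\infty\|t\|,\quad\|V^{(0)\top}c\|_\infty\|e\|_1,\quad\|c\|\|z\|_\infty,\quad\|c\|\|e\| .$$
Each is $\widetilde O(1)$.

Also $\|\delta\|\le8\|t\|+\|V'\Sigma z\|$, and $\mathbb E\|V'\Sigma z\|^4=\widetilde O(m^{-2})$ by Fact A.1. By (B.2), second-layer sign changes contribute $\widetilde O(m^{-1/6+6\kappa})$ in $L_2(\Sigma)$. The initial output is $\widetilde O(1)$. Multiplying by $m^{-\kappa}$ proves the bound at $x$, simultaneously for all $\theta$.

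By Fubini and Markov, the exceptional inputs w.h.p. have $P$-measure $m^{-\omega(1)}$. There both outputs are at most $\mathrm{poly}(m)(1+\|W^{(0)}x\|)$. Since $\|W^{(0)}x\|$ has bounded moments, their contribution is w.h.p. negligible.

**Minimizers.** Apply the bound to the empirical distribution. Then $\mathcal Q(0)\le2$ and $\mathcal L(0)\le3$, so near-minimizers of both objectives have $R\le4/\mu\le m^\kappa$. On this set $|g_\theta|=O(1/\mu)$. Our losses satisfy
$$|L(F,y)-L(g,y)|\le(2+|g|)|F-g|+\tfrac12|F-g|^2 .$$
Hence $|\mathcal L-\mathcal Q|\le\mu/4$ on this set, and the last claim follows. ∎

## B.3 Optimization

*Proof of Lemma 6.4.* At the current $\theta$, define
$$M_j=-\frac1{\mu N}\sum_nL'(g_\theta(x_n),y_n)D_j(x_n)\psi(x_n)x_n^\top,$$
$$p_j(v,w)=\tfrac12\|v\|^2+\tfrac1q\|w\|^q-v^\top M_jw .$$
Let $\lambda_j=\|M_j\|_2$. By Young's inequality, $\min p_j=-\lambda_j^s/s$. The minimum is attained at a scaled top singular pair with $\|v\|\|w\|=\lambda_j^{s-1}$. Convexity of $L$ gives, for every $\theta^*$,
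$$\mathcal Q(\theta^*)\ge\mathcal Q(\theta)+\mu\,\mathbb E_j[p_j(v_j^*,w_j^*)-p_j(v_j,w_j)].\tag{B.3}$$
So $\theta$ is trained if every gap $p_j(v_j,w_j)-\min p_j$ is at most 1. Since $|L'|\le\sqrt{2L}$, we have $\lambda_j\le4/\mu$ whenever $\mathcal Q(\theta)\le2$.

**Critical points.** Stationarity says $v_j=M_jw_j$ and $M_j^\top M_jw_j=\tau_j^2w_j$, where $\tau_j^2=\|w_j\|^{q-2}$. It follows that $p_j(v_j,w_j)=-\tau_j^s/s$. Taking $\theta^*=0$ in (B.3) gives $\mathcal Q(\theta)\le2$.

If $\tau_j=\lambda_j$, the gap is zero. Otherwise a unit top right singular vector $e$ is orthogonal to $w_j$. Move neuron $j$ in direction $(M_je,e)$. The second derivative of $p_j$ is $\tau_j^2-\lambda_j^2$, and the first derivative of $g_\theta(x_n)$ has magnitude at most $4\lambda_j^{s/2}/m$. Thus
$$0\le\frac\mu m(\tau_j^2-\lambda_j^2)+\frac{16\lambda_j^s}{m^2}.$$
The gap is then at most
$$\tfrac12\lambda_j^{s-2}(\lambda_j^2-\tau_j^2)\le8\lambda_j^{2s-2}/(\mu m)\le1 .$$

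**Algorithm.** Start at $\theta=0$. While some gap exceeds 1, replace that neuron by a minimizer of $p_j$. Inductively $\mathcal Q\le2$ and all $\beta_j\le(4/\mu)^{s-1}$. By smoothness, each step changes $\mathcal Q$ by at most
$$-\mu/m+8(4/\mu)^{2s-2}/m^2\le-\mu/(2m).$$
So there are at most $4m/\mu$ steps, each using $m$ singular vector computations. ∎

## B.4 Generalization

*Proof of Lemma 6.5.* Let $A_j=\|\frac1N\sum_n\xi_nD_j(x_n)\psi(x_n)x_n^\top\|_F$. Then
$$\frac1N\sum_n\xi_ng_\theta(x_n)\le\mathbb E_j\beta_jA_j,\qquad\mathbb E_\xi A_j^s\le(4s/N)^{s/2},$$
the second by Fact A.1. Hölder's inequality and (6.1) prove the first claim.

By symmetrization, Fact A.2 and (6.1),
$$\mathbb E\sup_\theta[L_{\mathcal D}(g_\theta)-\mathcal Q(\theta)]\le\mathbb E\,\mathbb E_j\sup_{\beta\ge0}\Big[2\beta A_j-\frac\mu r\beta^r\Big]\le\mu^{1-s}(16s/N)^{s/2}.$$
Combine this with $\mathcal Q(\theta)\le\mathcal Q(\theta^*)+\mu$ and take expectations. ∎

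## B.5 Truncation

*Proof of Lemma 6.6.* We have $g_\theta(x)=\langle(v_jw_j^\top)_j,\Phi(x)\rangle$. Obtain $h$ by deleting all neurons with $\beta_j>t$. Then
$$|g_\theta-h|\le2B^rt^{1-r},\qquad\|h\|_{\mathcal H}^2\le B^rt^{2-r}.$$
Choose $t=(2/\varepsilon)^{s-1}B^s$. The first bound becomes $\varepsilon$ and the second becomes $\varepsilon t/2$. ∎

# C Final Theorems

## C.1 Theorem 1: Lower Bound

(a) Let $\theta$ be trained. Clip its values on the training inputs to $[-2,2]$, and let $\theta'$ interpolate them as in Lemma 6.1. Clipping does not increase a regression loss. So $\mathcal Q(\theta)\le\mathcal Q(\theta')+\mu$ implies $R(\theta)\le R(\theta')+1$. Hence $B(\theta)^2=O(\bar N)$, and Lemma 6.6 applies.

(b) Apply (a) with $\varepsilon/2$, and let $H$ be the resulting norm bound. On $N'$ samples, the ball of radius $H$ has Rademacher complexity at most $2H/\sqrt{N'}$. Empirical risk minimization over it has expected excess risk at most $4H/\sqrt{N'}$. This is at most $\varepsilon/2$ for $N'\ge64H^2/\varepsilon^2$.

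(c) Apply (a) with $\varepsilon=1/4$, with norm bound $H$. Suppose $f_k$ is within $1/2$ of a trained $g_\theta$. Then the corresponding $h$ has $\langle h,f_k\rangle_{L_2(P)}\ge1/4$, so $\|\mathbb E_P[f_k\Phi]\|\ge1/(4H)$. Bessel's inequality gives
$$\sum_k\|\mathbb E_P[f_k\Phi]\|^2\le\mathbb E_P\|\Phi\|^2\le4 .$$
So there are at most $64H^2$ such $k$. ∎

## C.2 Corollary 3.2: ReLU Targets

We use Sherstov's pattern matrix construction [18]. Take an even $n$ with $1/(20\varepsilon)\le n\le1/(10\varepsilon)$, and let $T(\zeta)=\sigma(\sum_i\zeta_i)$ on $\{\pm1\}^n$.

The function $\frac12(T(\zeta',1)-T(\zeta',-1))$ is the majority of $n-1$ bits. By Fact A.4 and linear programming duality, there is $\omega:\{\pm1\}^n\to\mathbb R$ with
$$\mathbb E|\omega|=1,\qquad\mathbb E[\omega T]\ge1/3,\qquad\widehat\omega(S)=0\ \text{ for }|S|<c_0n .$$
Here expectations are uniform, and $|\widehat\omega(S)|\le1$ for all $S$.

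Encode $z\in\{\pm1\}^{[n]\times[2]}$ as $x=(\sqrt{3/(8n)}\,z,\,1/2)$. These inputs are $n^{-1/2}$-separated. For $\pi\in[2]^n$ and $\xi\in\{\pm1\}^n$, put $\zeta_i=\xi_iz_{i,\pi_i}$. Let $u$ have entry $\xi_i/\sqrt n$ at each position $(i,\pi_i)$, and zeros elsewhere. Then
$$\mathbb E_z[\omega(\zeta)\,\sigma(\langle u,x\rangle)]=\frac{\sqrt{3/8}}n\,\mathbb E[\omega T]\ge\frac{0.2}n .$$
Let $P$ have density $|\omega(\zeta)|$ with respect to uniform $z$.

Averaging over $\xi$ makes distinct Fourier terms orthogonal. Each choice of $(\pi_i)_{i\in S}$ has probability $2^{-|S|}$. So Parseval's identity gives
$$\mathbb E_{\pi,\xi}\big\|\mathbb E_z[\omega(\zeta)\Phi]\big\|^2=\sum_S\widehat\omega(S)^2\,\mathbb E_\pi\big\|\widehat\Phi(\{(i,\pi_i):i\in S\})\big\|^2\le2^{-c_0n}\,\mathbb E_z\|\Phi\|^2 .$$
Over the initialization, $\|\Phi\|^2$ has mean at most 1. So for some fixed $(\pi,\xi)$, Markov's inequality gives $\|\mathbb E_z[\omega\Phi]\|\le10\cdot2^{-c_0n/2}$ with probability at least $0.99$.

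Apply Theorem 1(a) with accuracy $0.05/n$. Every trained $\theta$ then satisfies
$$\mathbb E_P|g_\theta-\sigma(\langle u,x\rangle)|\ge\mathbb E_z\big[\omega\cdot(\sigma(\langle u,x\rangle)-g_\theta)\big]\ge\frac{0.15}n-\mathrm{poly}(N,n)\,2^{-c_0n/2}.$$
For $N\le2^{c/\varepsilon}$ with $c$ small, this is at least $0.1/n\ge\varepsilon$. ∎

## C.3 Theorem 2: Distribution-Free Learning

Use $\theta^*$ from Lemma 6.2 in Lemma 6.5. Its risk is at most $L_{\mathcal D}(F^*)+3\varepsilon$. Both $\mu R(\theta^*)$ and $\mu$ are at most $\varepsilon$. Since $r(s-1)=s$, the last term equals $\varepsilon\big(16sB_0^2/(N\varepsilon^2)\big)^{s/2}\le\varepsilon$. ∎

## C.4 Theorem 3: The Exponent Is Exact

Let $n=\lfloor4/\delta\rfloor+1$ and $d=n+2$. Let $J$ be a large integer and $K=J^n$. Let $P$ be uniform on the points
$$x=\Big(\frac z{2J\sqrt n},\ \sqrt{\frac34-\frac{\|z\|^2}{4J^2n}},\ \frac12\Big),\qquad z\in\{0,\dots,J-1\}^n .$$
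They are $\frac1{2J\sqrt n}$-separated. For $k\in\{0,\dots,J-1\}^n$, define
$$f_k(x)=\cos\frac{2\pi\langle k,z\rangle}J+\sin\frac{2\pi\langle k,z\rangle}J .$$
These $K$ functions are orthonormal, because
$$(\cos\alpha+\sin\alpha)(\cos\alpha'+\sin\alpha')=\cos(\alpha-\alpha')+\sin(\alpha+\alpha').$$
Each is bounded by $\sqrt2$ and is a single neuron in $\mathcal R_\Lambda$ with $\Lambda=18Jn$.

(a) Apply Lemma 6.2 with accuracy $\eta=c\varepsilon$. For fixed $n$ and $\eta$,
$$B_0^2=O\big(J^{2+2(n+2)/s}\big)=O\big(K^{2/s+4/n}\big).$$
Choose $\mu=\eta^2B_0^{-r}$. By Markov's inequality, $\mathcal Q(\theta^*)=O(\eta^2)$ with probability at least $0.99$. On that event every trained $\theta$ has $\widehat L(g_\theta)=O(\eta^2)$ and $B(\theta)=O(B_0)$.

On this budget ball the loss is $O(B_0^2)$. Fact A.3 and Lemma 6.5 give
$$\|g_\theta-f_k\|_{L_2(P)}^2=O\big(\eta^2+B_0^2\log^3N/N\big).$$
Since $4/n<\delta$, this is at most $\varepsilon^2$ for small $c$ and large $J$.

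(b) Here $\bar N\le K^{2/s-\delta+1/n+o(1)}$, so $(C\bar N)^{s/2}=o(K)$. Apply Theorem 1(c).

(c) This is the dimension argument of [2, 12]. Condition on the inputs and the kernel, whose joint distribution does not depend on $k$. The output lies in a fixed subspace of dimension at most $K/2$. The squared norms of the projections of the $f_k$ onto it sum to at most $K/2$. So the average squared error is at least $1/2$. ∎
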